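# Contextual Bandits and Reinforcement Learning: Minimax Regret Below the Information Gain Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel contextual bandits and kernel reinforcement learning, a learner observes an $m$-dimensional state and chooses a $d$-dimensional action. Mean rewards and transition densities are assumed to lie in a reproducing kernel Hilbert space on the joint space, of dimension $D=m+d$. For the Matérn kernel with smoothness $\nu$, the usual benchmark for regret over $T$ episodes is the information gain rate $T^{(\nu+D)/(2\nu+D)}$, which is optimal when there is no state. We show that this rate is polynomially too large for every $m\ge1$. Up to logarithmic factors, the minimax regret is
$$\max\Big\{T^{\frac{\nu+d}{2\nu+d}},\;T^{\frac{\nu+m/2+D}{2\nu+m+D}}\Big\}.$$
This holds for contextual bandits and, within a factor $H^{5/2}$, for episodic Markov decision processes with horizon $H$. The results extend to Besov classes. We also show that summing valid upper confidence bounds cannot yield a regret bound below the information gain rate.

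## 1 Introduction

In many decision problems, the best action depends on a state that the learner observes but does not select. This is a *contextual bandit* problem when actions do not influence later states, and a *reinforcement learning* problem when they do. If states and actions are continuous, a common assumption is that the unknown functions have bounded norm in a reproducing kernel Hilbert space (RKHS) on state–action pairs (Krause and Ong, 2011; Valko et al., 2013; Yang et al., 2020).

Regret in these models is usually compared with $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain of the kernel. The comparison rests on lower bounds for bandits without states (Scarlett et al., 2017), in which the learner controls all $D$ coordinates. Those bounds do not determine the regret when some coordinates belong to the state. For reinforcement learning, Vakili (2024) posed the optimal growth rate of regret as an open problem.

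This paper determines that rate for Matérn kernels, for every smoothness and every division of the coordinates into states and actions. The answer is smaller than $\sqrt{T\gamma_T}$ for a simple reason. An approximation error at a single action can spoil a decision, so errors must be controlled uniformly over actions. An error at a state matters only in proportion to how often that state occurs. The Matérn RKHS is a Sobolev space of order $\nu+D/2$, and uniform control costs half a derivative per coordinate. A uniform confidence band pays this cost on all $D$ coordinates. When states are spread out, a learner needs to pay it only on the $d$ action coordinates. When states concentrate, the learner can afford a finer approximation where they do.

**Organization.** Section 2 introduces the function classes and the learning problems, and Section 3 discusses earlier results. Section 4 treats contextual bandits, Section 5 treats episodic Markov decision processes (MDPs), and Section 6 lists what remains open.

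## 2 Notation, Function Classes, and Problem Setup

**Notation.** Let $m,d\ge1$, $D=m+d$, $\mathcal S=[0,1]^m$, $\mathcal A=[0,1]^d$ and $\mathcal Z=\mathcal S\times\mathcal A$. Fix $p,q\in[1,\infty]$ and $\sigma>D/p$, and put
$$\nu=\sigma-\frac Dp,\qquad \alpha=\sigma-\frac dp=\nu+\frac mp,$$
$$\theta_0=\frac{\nu+D}{2\nu+D},\qquad\theta_1=\frac{\nu+d}{2\nu+d},\qquad\theta_2=\frac{\alpha+D}{2\alpha+D}.$$
We write $\lambda=\log(3HT)$ and $[n]=\{1,\dots,n\}$. Constants, including those hidden by $\lesssim$ and $\asymp$, may depend on $m,d,\sigma,p,q$, the choice of norm, and the parameters $L,\eta,B$ below. They never depend on $T$ or $H$.

The dyadic cubes of *level* $j$ have side $2^{-j}$, with boundaries assigned so that each level is a partition. A *cell* is a product $C=I\times J$ of a state cube $I$ and an action cube $J$ of the same level. Let $\Pi$ be the space of polynomials on $\mathbb R^D$ of total degree at most $\lfloor\sigma\rfloor$, and let $k=\dim\Pi$. We write
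$$\|f\|_C=\sup_{z\in C}|f(z)|,\qquad e(f,C)=\min_{g\in\Pi}\|f-g\|_C.$$
Note that $e(\cdot,C)$ is a seminorm bounded by $\|\cdot\|_C$.

### 2.1 Besov Spaces and Matérn Kernels

Fix a compactly supported orthogonal wavelet basis on $\mathbb R^D$ with $\lfloor\sigma\rfloor+1$ continuous derivatives. Normalize it so that the basis functions of level $i\ge0$ are translates of $w(2^i\,\cdot)$, for finitely many generators $w$. Level $0$ includes the scaling functions.

**Definition 1 (Besov Norm).** For a function on $\mathbb R^D$ with level-$i$ coefficient vector $c_i$, the $B^\sigma_{p,q}$ norm is the $\ell_q$ norm of $(2^{i\nu}\|c_i\|_{\ell_p})_{i\ge0}$. For $f:\mathcal Z\to\mathbb R$, the norm $\|f\|$ is the infimum of this quantity over continuous extensions of $f$.

We use the following standard facts (Meyer, 1992; Adams and Fournier, 2003; Kanagawa et al., 2018).

- For $p=q=2$, the norm is equivalent to the RKHS norm on $\mathcal Z$ of the Matérn kernel with smoothness $\nu$. Any equivalent norm may replace $\|\cdot\|$ in this paper.
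- *Embedding:* $\|f\|_\infty\lesssim\|f\|$ and $|f(z)-f(z')|\lesssim\|f\|\,|z-z'|^{\min\{\nu,1\}/2}$.
- *Interpolation:* with $n=\lfloor\sigma\rfloor+1$, smooth compactly supported functions satisfy $\|f\|\lesssim\|f\|_{L^p(\mathbb R^D)}^{1-\sigma/n}\|f\|_{W^{n,p}(\mathbb R^D)}^{\sigma/n}$.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$ that is supported in $(0,1)^D$ and equals $1$ on $[1/4,3/4]^D$. Let $\psi_C$ be its rescaling to the cell $C$. The next lemma is classical, and we include its short proof.

**Lemma 2 (Local Errors and Bumps).** For every level $j\ge0$:

(a) The vector of errors $e(f,C)$ over level-$j$ cells has $\ell_p$ norm $\lesssim2^{-j\nu}\|f\|$.

(b) The sum of $\psi_C$ over any $M$ distinct level-$j$ cells has norm $\lesssim M^{1/p}2^{j\nu}$.

*Proof.* Let $n=\lfloor\sigma\rfloor+1$. For (a), assume $\|f\|=1$ and take an extension of norm at most $2$. Let $f_i$ be its level-$i$ part, and let $c_i(C)$ be the largest absolute coefficient of a level-$i$ basis function whose support meets $C$. Supports within a level have bounded overlap.

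If $i\le j$, Taylor's theorem gives $e(f_i,C)\lesssim2^{-(j-i)n}c_i(C)$, and each support meets $\lesssim2^{(j-i)D}$ cells. The $\ell_p$ norm of these errors is therefore
$$\lesssim2^{-(j-i)(n-D/p)}2^{-i\nu}=2^{-j\nu}2^{-(j-i)(n-\sigma)}.$$
If $i>j$, then $e(f_i,C)\lesssim c_i(C)$ and each support meets $\lesssim1$ cells, so the $\ell_p$ norm is $\lesssim2^{-i\nu}$. Summing over $i$ proves (a).

In (b), the supports are disjoint. The sum has $L^p$ norm $\lesssim M^{1/p}2^{-jD/p}$ and $W^{n,p}$ norm $\lesssim M^{1/p}2^{j(n-D/p)}$, and the interpolation inequality applies. ∎

### 2.2 Problem Setup

An MDP with horizon $H$ has mean rewards $r_h:\mathcal Z\to[-1,1]$ for $h\in[H]$, and jointly measurable Lebesgue transition densities $P_h(s'\mid z)$ for $h<H$. Both are unknown, and we assume
$$\|r_h\|\le L,\qquad\|P_h(s'\mid\cdot)\|\le L\quad\text{for every }s'\in\mathcal S.\tag{1}$$
For $p=q=2$, this is the Matérn kernel MDP model (Vakili and Olkhovskaya, 2023; Vakili, 2024). When $H\ge2$, we take $L\ge\|1\|$, so that uniform transitions are allowed. By the embedding, $P_h\lesssim1$.

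Before episode $t\in[T]$, the learner selects a policy $\pi_t$. At step $h$, it sees $s_h^t$, plays $a_h^t$, and observes a reward $y_h^t$. With $z_h^t=(s_h^t,a_h^t)$, the noise $y_h^t-r_h(z_h^t)$ is conditionally centered and $\eta$-sub-Gaussian, for a fixed $\eta>0$. The next state has density $P_h(\cdot\mid z_h^t)$.

We consider two models for the initial states. *Arbitrary* initial states are chosen by an adversary who sees all earlier episodes. *Diffuse* initial states have conditional density at most a constant $B\ge1$ given the earlier episodes.

Write $P_hV(z)=\int P_h(s'\mid z)V(s')\,ds'$. Let $V_h^\pi$ and $Q_h^\pi=r_h+P_hV_{h+1}^\pi$ be the value functions of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal ones. All terms involving values at step $H+1$ are zero. The regret is
$$\mathbb E\sum_{t=1}^T\big(V_1^*-V_1^{\pi_t}\big)(s_1^t).$$
Its minimax values under the two models are denoted $\mathcal R^{\rm arb}_{T,H}$ and $\mathcal R^{\rm dif}_{T,H}$. The learner may randomize, and it knows $T$ and the parameters of the class. The case $H=1$ is the contextual bandit problem, for which we drop the index $h$.

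## 3 Related Work

*Without states*, the problem is well understood. For Matérn kernels in dimension $D$, the rate $\sqrt{T\gamma_T}$ is $T^{\theta_0}$ up to logarithms (Vakili et al., 2021), which matches the lower bound of Scarlett et al. (2017). Ma and Scarlett (2026) prove a lower bound of order $\sqrt{T\gamma_T/\log T}$ for all non-constant continuous kernels on compact domains. Liu et al. (2021) attain the optimal exponent on Hölder classes with local polynomials. Singh (2021) treats Besov classes by pairing their Hölder embedding with a family of disjointly supported bumps; see also Lee and Javidi (2025). Our proofs use that pairing in the action variable.

For *contextual bandits*, Krause and Ong (2011) gave bounds in terms of the information gain on the joint space. The algorithm of Valko et al. (2013), run on a fine action grid, has regret $T^{\theta_0}$ up to logarithms. For Lipschitz rewards, the optimal exponent is $(D+1)/(D+2)$ (Lu et al., 2010; Slivkins, 2014). This agrees with our result at $p=\infty$ and $\sigma=1$.

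Reductions to regression (Foster and Rakhlin, 2020; Zhu and Mineiro, 2022) already exploit averaging over states. For Matérn kernels, one can combine such a reduction with an action grid and the online regression rate of Rakhlin and Sridharan (2014). The resulting exponent is
$$1-\frac{2\sigma}{2\sigma+D}\cdot\frac{\min\{\nu,1\}}{2\min\{\nu,1\}+d}.$$
It can be below $\theta_0$ for large $m$, but it always exceeds $\max\{\theta_1,\theta_2\}$.

For *reinforcement learning*, kernel methods were studied by Yang et al. (2020) and Vakili and Olkhovskaya (2023). Maran et al. (2024) obtained the exponent $(\nu+2D)/(2\nu+2D)$ with local polynomials. More recently, Hu and Simchi-Levi (2026) studied minimax regret for Sobolev-type kernels on the joint space, with a prefactor polynomial in the dimension. To our knowledge, the exponents in this literature depend on $m$ and $d$ only through $D$. An exponent of that form which also covers $m=0$ cannot be smaller than $\theta_0$.

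Several of our tools come from earlier work. Separate regressions at geometric precisions are due to Auer (2002). Their tolerance of unknown misspecification was shown by Takemura et al. (2021) and used in linear MDPs by Vial et al. (2022). Our partition is an online version of the mass-based subdivisions of Birman and Solomyak (1967). The recursion with factor $1+1/H$ and the use of stages come from optimistic Q-learning (Jin et al., 2018; Zhang et al., 2020). Bounds on sums of online $\ell_1$ sensitivities appear in Braverman et al. (2020).

**The contributions of this paper** are as follows.

1. We give matching upper and lower regret exponents for contextual bandits with continuous actions over Matérn and Besov classes.
2. We attain the same exponents in episodic MDPs, with polynomial dependence on $H$. For Matérn kernels, they are strictly below $\theta_0$ for all $\nu>0$ and $m,d\ge1$.
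3. We show that $T^{\theta_0}$ is a barrier for regret bounds obtained by summing valid upper confidence bounds.

## 4 Bandit Case

Throughout this section, $H=1$, except that Lemmas 6 and 7 are stated for general $H$ for later use.

**Theorem 3 (Minimax Rates, Bandit Case).** For all $\sigma>D/p$ and $T\ge1$,
$$T^{\max\{\theta_1,\theta_2\}}\lesssim\mathcal R^{\rm arb}_{T,1}\lesssim\lambda^{3/2}\,T^{\max\{\theta_1,\theta_2\}},\qquad T^{\theta_2}\lesssim\mathcal R^{\rm dif}_{T,1}\lesssim\lambda^{3/2}\,T^{\theta_2}.$$
The lower bounds hold with i.i.d. states and Gaussian noise.

**Remark 4.** We always have $\theta_1<\theta_0$, and $\theta_2<\theta_0$ whenever $p<\infty$. Moreover, $\theta_1\ge\theta_2$ exactly when $\nu\le d/p$. In that range, adversarial states give the same exponent as a bandit problem at one fixed state.

**Remark 5.** For Matérn kernels with $\nu\ge d/2$, the optimal exponent is at most $3/4$ for every $m$, whereas $\theta_0\to1$ as $m\to\infty$. For example, $\nu=3/2$, $d=1$ and $m=6$ give the exponent $23/32\approx0.72$, against $\theta_0=0.85$.

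The upper bound needs a local estimator and a rule for choosing its resolution. The estimator must tolerate an approximation error that it does not know.

**Gated regression.** For a cell $C$, let $\phi(z)\in\mathbb R^k$ list the monomials spanning $\Pi$, in coordinates that map $C$ to the unit cube, divided by $\sqrt k$. Thus $\|\phi(z)\|_2\le1$ on $C$.

A *gated regression* has a cell $C$, a start time $\tau\in[T]$, and a precision $\ell\in\{0,\dots,\lceil\log_2T\rceil\}$. In each episode $t\ge\tau$, it may be offered one pair $(z_t,y_t)$ with $z_t\in C$. Whether a pair is offered is decided before $y_t$ is seen. With sums over the pairs kept so far, define
$$G=\mathrm{Id}+\sum\phi(z_t)\phi(z_t)^\top,\qquad\hat f(z)=\phi(z)^\top G^{-1}\sum\phi(z_t)y_t.$$
The regression *resolves* $z$ if $\|\phi(z)\|_{G^{-1}}\le2^{-\ell}$. It keeps an offered pair exactly when it does not yet resolve $z_t$. Precision $0$ resolves every point.

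**Lemma 6 (Gated Regression).**

(a) A regression of precision $\ell$ keeps $\lesssim\lambda4^\ell$ pairs.

(b) Let $f:C\to[-H,H]$ be determined before episode $\tau$. Suppose each $y_t-f(z_t)$ is centered and $(\eta+H)$-sub-Gaussian given the history up to the choice of $z_t$. There are constants $c_0,c_1$ such that, with probability at least $1-\delta$, at all times and at all resolved points $z$,
$$|\hat f(z)-f(z)|\le\beta2^{-\ell}+c_1\sqrt\lambda\,e(f,C),\qquad\beta=c_0H\sqrt{\lambda+\log(1/\delta)}.$$

(c) Suppose regressions of all precisions, with the same $C$ and $\tau$, are offered the same pairs. Let $\ell_t$ be the largest precision that resolves $z_t$ just before it is offered. Over the first $n$ offered pairs, $\sum2^{-\ell_t}\lesssim\sqrt{\lambda n}$.

*Proof.* (a) Each kept pair multiplies $\det G$ by more than $1+4^{-\ell}$, while $\det G\le(1+T)^k$.

(b) Write $f=v^\top\phi+\xi$ with $\|\xi\|_C=e(f,C)\le H$. Then $\|v^\top\phi\|_C\le2H$, so $\|v\|_2\lesssim H$ by equivalence of norms on $\Pi$. We have
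$$\hat f(z)-v^\top\phi(z)=\phi(z)^\top G^{-1}\Big(\sum\phi(z_t)\big(y_t-f(z_t)\big)+\sum\phi(z_t)\xi(z_t)-v\Big).$$
The self-normalized inequality for predictable vectors and conditionally sub-Gaussian noise (Abbasi-Yadkori et al., 2011, Theorem 1) states that, with probability at least $1-\delta$, at all times,
$$\Big\|\sum\phi(z_t)\big(y_t-f(z_t)\big)\Big\|_{G^{-1}}^2\le(\eta+H)^2\big(\log\det G+2\log(1/\delta)\big).$$
The matrix $\Phi$ of kept feature rows satisfies $\Phi G^{-1}\Phi^\top\preceq\mathrm{Id}$. By (a), the second sum therefore has $G^{-1}$-norm at most
$$\Big(\sum\xi(z_t)^2\Big)^{1/2}\lesssim\sqrt\lambda\,2^\ell e(f,C).$$
Finally, $\|v\|_{G^{-1}}\lesssim H$. Apply Cauchy–Schwarz with $\|\phi(z)\|_{G^{-1}}\le2^{-\ell}$, and add $|\xi(z)|$.

(c) Put $x=\sqrt{\lambda/n}\ge1/T$. Terms of size at most $x$ contribute at most $nx$. If $\ell_t=\ell$ and $2^{-\ell}>x$, then precision $\ell+1$ exists and keeps the pair. By (a), these terms contribute $\lesssim\sum_{\ell:\,2^\ell<1/x}\lambda2^\ell\lesssim\lambda/x$. ∎

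**The partition.** Let $\varepsilon=T^{\max\{\theta_1,\theta_2\}-1}$ for arbitrary initial states, and $\varepsilon=T^{\theta_2-1}$ for diffuse ones. Then $1/T\le\varepsilon\le1$, and
$$\varepsilon^{-D/\alpha}\le T\varepsilon^2\ \text{ in both models},\qquad\varepsilon^{-d/\nu}\le T\varepsilon^2\ \text{ in the arbitrary model}.\tag{2}$$
Set $j_0=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$. Set $j_1=\lceil\nu^{-1}\log_2(1/\varepsilon)\rceil$ in the arbitrary model, and $j_1=j_0$ in the diffuse model.

At first, the *active* state cubes are those of level $j_0$. An active cube of level $j<j_1$ is replaced by its $2^m$ children, at the end of an episode, once it has received
$$n_j=\lceil T/M_j\rceil,\qquad M_j=2^{(j_1-j)\nu p},$$
initial states while active. If $p=\infty$, then $j_1=j_0$ and no cube is split. A cell is active when its state cube is. Let $I_t$ be the active cube containing the initial state of episode $t$.

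**Lemma 7 (Cost of the Partition).** Assign a fixed number $b(I)\ge0$ to each state cube. Suppose that, for every $j$, the numbers at level $j$ have $\ell_p$ norm at most $A2^{-j\nu}$.

(a) There are $\lesssim T\varepsilon^2$ cells of level $j_0$. If a random state has density $\lesssim1$, then its level-$j_0$ cube $I$ satisfies $\mathbb E\,b(I)\lesssim A\varepsilon$.

(b) The number of cells that are ever active is $\lesssim\lambda T\varepsilon^2$, and $\mathbb E\sum_tb(I_t)\lesssim A\lambda T\varepsilon$.

*Proof.* (a) By (2), $2^{j_0D}\lesssim\varepsilon^{-D/\alpha}\le T\varepsilon^2$. By Hölder's inequality,
$$\mathbb E\,b(I)\lesssim2^{-j_0m}\sum_{I\text{ of level }j_0}b(I)\le2^{-j_0m/p}A2^{-j_0\nu}=A2^{-j_0\alpha}\le A\varepsilon.$$

(b) The diffuse case follows from (a), so consider arbitrary states. If $j_1=j_0$, then (a) counts the cells, and $b(I_t)\le A2^{-j_1\nu}\le A\varepsilon$. Otherwise $p<\infty$. Since $p(\alpha-\nu)=m$,
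$$M_{j_0}\asymp\varepsilon^{-p(1-\nu/\alpha)}=\varepsilon^{-m/\alpha}\asymp2^{j_0m}.$$
For $j>j_0$, at most $T/n_{j-1}\le M_{j-1}$ cubes of level $j-1$ are split. Hence, for every $j\in[j_0,j_1]$, the number of level-$j$ cells that are ever active is $\lesssim M_j2^{jd}$. The logarithm of $M_j2^{jd}$ is affine in $j$, so it is largest at $j_0$ or $j_1$. Thus
$$M_j2^{jd}\lesssim\max\{\varepsilon^{-D/\alpha},\varepsilon^{-d/\nu}\}\le T\varepsilon^2.$$

Let $N_I$ be the number of episodes with $I_t=I$. By (2), $M_j\le M_{j_0}\lesssim T$, so $N_I\lesssim T/M_j$ at each level $j<j_1$. This also holds at level $j_1$, where $M_{j_1}=1$. Hölder's inequality gives
$$\sum_{I\text{ of level }j}N_Ib(I)\le T^{1-1/p}\Big(\sum_{I\text{ of level }j}N_Ib(I)^p\Big)^{1/p}\lesssim TM_j^{-1/p}A2^{-j\nu}=AT2^{-j_1\nu}\le AT\varepsilon.$$
Summing both estimates over the $\lesssim\lambda$ levels proves (b). ∎

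For the lower bound, we hide one bump above each of $M$ state cubes and apply the averaging argument of Auer et al. (2002) within each cube. Let $I^\circ$ be the cube concentric with $I$ and of half its side.

**Lemma 8 (Hard Instances).** There is a constant $c>0$ with the following property. Fix $M$ state cubes of level $j\ge2$, and let $\Delta=c\,2^{-j\nu}M^{-1/p}$. Let states be i.i.d., with probability $1/M$ of lying in each chosen cube $I$, and probability at least $2^{-m}/M$ of lying in $I^\circ$. Let the noise be $N(0,\eta^2)$. If
$$2^{-2j\nu}M^{-2/p}\,T\le M2^{jd},\tag{3}$$
then every learner has regret at least $2^{-m-1}\Delta T$ for some admissible reward function.

*Proof.* Let $K=2^{jd}\ge4$. For a map $\omega$ from the chosen state cubes to the $K$ action cubes of level $j$, put
$$r_\omega=\Delta\sum_I\psi_{I\times\omega(I)}.$$
By Lemma 2(b), these functions are admissible for small enough $c\le\min\{1,\eta/4\}$. A round costs $\Delta$ whenever $s_t\in I^\circ$ and $a_t\notin\omega(I)$.

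Fix $t$, $I$, and the values of $\omega$ on the other cubes. Let $\mathbb P_J$ be the law of the interaction when $\omega(I)=J$, and let $\mathbb P_0$ be its law when the bump above $I$ is removed. Let $u(J)$ be the conditional probability that $a_t\in J$, given the past and the event $s_t\in I^\circ$. This is the same function of the past under all these laws, and $\sum_Ju(J)=1$.

If $N_J$ counts the visits to $I\times J$, then $\sum_J\mathbb E_0N_J=T/M$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_J)\le\frac{\Delta^2}{2\eta^2}\,\mathbb E_0N_J.$$
By Pinsker's inequality, Jensen's inequality and (3),
$$\frac1K\sum_J\mathbb E_Ju(J)\le\frac1K+\sqrt{\frac{\Delta^2T}{4\eta^2MK}}\le\frac12.$$
For uniformly random $\omega$, each pair $(t,I)$ therefore contributes at least $2^{-m-1}\Delta/M$ to the expected regret. Sum over $t$ and $I$. ∎

*Proof of Theorem 3.* **Upper bounds.** Let $\mathcal A_T$ be a grid in $\mathcal A$ with mesh at most $T^{-2/\min\{\nu,1\}}$. By the embedding, rounding an action to the grid changes any function of norm at most $L$ by $\lesssim1/T$.

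For every cell of level $j_0,\dots,j_1$, run gated regressions of all precisions with start time $1$. Offer each observation to the regressions of the active cell that contains it. The *index* of a point $z$ is the minimum of $\hat f(z)+\beta2^{-\ell}$ over those regressions of its active cell that resolve $z$. At state $s_t$, play a grid action of largest index.

The number of regressions is polynomial in $T$. We can therefore choose $\beta\asymp\sqrt\lambda$ so that Lemma 6(b), with $f=r$, holds for all of them with probability at least $1-1/T$. Failure contributes at most $2$ to the regret.

Put $b(I)=\max_Je(r,I\times J)$. By Lemma 2(a), Lemma 7 applies with $A\lesssim1$. On the good event, every point $z=(s_t,a)$ has index at least $r(z)-c_1\sqrt\lambda\,b(I_t)$. The played point has index at most
$$r(z_t)+2\beta2^{-\ell_t}+c_1\sqrt\lambda\,b(I_t).$$
The regret of round $t$ is thus $\lesssim\sqrt\lambda\,\big(2^{-\ell_t}+b(I_t)\big)+1/T$.

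Let $n_C$ count the visits to $C$ while it is active. Cauchy–Schwarz and Lemma 7(b) give
$$\sum_C\sqrt{n_C}\lesssim\sqrt{T\cdot\lambda T\varepsilon^2}=\sqrt\lambda\,T\varepsilon.\tag{4}$$
By Lemmas 6(c) and 7(b), the regret is
$$\lesssim\lambda\,\mathbb E\sum_C\sqrt{n_C}+\sqrt\lambda\,\mathbb E\sum_tb(I_t)+1\lesssim\lambda^{3/2}T\varepsilon.$$

**Lower bounds.** First apply Lemma 8 with $M=1$ and a constant state at the center of the cube. Take the least $j\ge2$ with $2^{j(2\nu+d)}\ge T$. Then (3) holds and $\Delta T\asymp T^{\theta_1}$.

Next take $M=2^{jm}$ and uniform states, so that $\Delta=c2^{-j\alpha}$. Take the least $j\ge2$ with $2^{j(2\alpha+D)}\ge T$. Then (3) holds and $\Delta T\asymp T^{\theta_2}$. Uniform states are allowed in both models. ∎

The index above is not a valid upper confidence bound, because it omits the unknown error $b(I_t)$. The usual optimistic analysis instead finds numbers $U_t\ge\max_ar(s_t,a)$ and bounds the regret by $\sum_t(U_t-r(z_t))$. That sum cannot reach the rates of Theorem 3 when $p<\infty$.

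**Proposition 9 (Cost of Valid Confidence Bounds).** Let the noise be $N(0,\eta^2)$, and suppose a learner reports a number $U_t$ in each round. Suppose the event
$$\mathcal V=\{U_t\ge\max_ar(s_t,a)\text{ for all }t\in[T]\}$$
has probability at least $3/4$ for every admissible $r$ and every fixed state sequence. For all large $T$, there is a state sequence such that, under $r=0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_t\big(U_t-r(z_t)\big)\Big]\gtrsim T^{\theta_0}.$$

*Proof.* Take the least $j$ with $2^{j(2\nu+D)}\ge T$. Put $M=2^{jm}$ and $\Delta=c2^{-j\nu}$, with $c$ as in Lemma 8. For large $T$ we have $M\le T$. Let the states cycle through the centers of the $M$ level-$j$ cubes, so that each occurs between $T/(2M)$ and $2T/M$ times.

Fix a cube $I$. Under $r=0$, some cell $C=I\times J$ has at most $2T2^{-jD}$ expected visits. The divergence from the law under $r=0$ to the law under $r=\Delta\psi_C$ is at most $\Delta^2T2^{-jD}/\eta^2\le1/16$. Their total variation distance is therefore at most $1/4$.

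Let $E_I$ be the event that $U_t\ge\Delta$ in every round with $s_t\in I$. It has probability at least $3/4$ under $\Delta\psi_C$, and hence at least $1/2$ under $r=0$. So $E_I\cap\mathcal V$ has probability at least $1/4$ under $r=0$. All $U_t$ are nonnegative on $\mathcal V$, and summing over $I$ gives the lower bound $\Delta T/8\asymp T^{\theta_0}$. ∎

## 5 Episodic Case

In an MDP, the regression target contains an estimated value function, which depends on earlier data. A union bound over possible value functions could cost a power of $T$. We avoid it by letting each regression freeze a value function at its start time and use only later data. The frozen function then becomes out of date, and the following deterministic lemma controls the resulting error.

**Lemma 10 (Frozen Targets).** Let $z_1,\dots,z_n\in C$, with $n\le T$. Let $f_1\ge\dots\ge f_n$ be functions from $C$ to $[-H,H]$ with $e(f_i,C)\le b$. Then $[n]$ can be divided into $\lesssim H\lambda$ intervals such that, if $a(i)$ is the first index of the interval containing $i$,
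$$\sum_{i=1}^n(f_{a(i)}-f_i)(z_i)\le\frac1H\sum_{i=1}^n(f_i-f_n)(z_i)+c_2\lambda(H+nb)$$
for a constant $c_2$.

*Proof.* Define norms on $\Pi$ and sensitivities by
$$N_i(g)=\|g\|_C+\sum_{l<i}|g(z_l)|,\qquad\kappa_i=\max_{g\in\Pi\setminus\{0\}}\frac{|g(z_i)|}{N_i(g)}\in(0,1].$$
We first show that
$$\sum_{i=1}^n\kappa_i\le16k\log(n+1).\tag{5}$$
Let $Z_i=\int_\Pi e^{-N_i(g)}\,dg$, and let $\mu_i$ be the probability measure with density $e^{-N_i}/Z_i$. Choose $g_0$ with $N_i(g_0)=1$ and $|g_0(z_i)|=\kappa_i$.

The set $E=\{g:|g(z_i)|<\kappa_i/2\}$ is disjoint from $E+g_0$. By the triangle inequality, $\mu_i(E+g_0)\ge e^{-1}\mu_i(E)$. Hence $\mu_i(E)\le3/4$, and
$$\frac{Z_{i+1}}{Z_i}=\int e^{-|g(z_i)|}\,d\mu_i(g)\le1-\frac{1-e^{-\kappa_i/2}}4\le e^{-\kappa_i/16}.$$
On the other hand, $N_{n+1}\le(n+1)N_1$ implies $Z_{n+1}\ge(n+1)^{-k}Z_1$. This proves (5).

Now divide $[n]$ greedily into maximal intervals $[a,a']$ with $\sum_{a<i\le a'}\kappa_i\le1/(2H)$. For every interval but the last, the sum over $(a,a'+1]$ exceeds $1/(2H)$. These ranges are disjoint, so (5) shows that there are $\lesssim H\lambda$ intervals.

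Since $N_{i+1}\le(1+\kappa_i)N_i$, every interval and every $g\in\Pi$ satisfy
$$\sum_{a<i\le a'}|g(z_i)|=N_{a'+1}(g)-N_{a+1}(g)\le\big(e^{1/(2H)}-1\big)N_{a+1}(g)\le\frac{N_{a+1}(g)}H.$$
Apply this to a best approximation $g$ of $w=f_a-f_{a'}\ge0$. It satisfies $\|w-g\|_C\le2b$ and $\|g\|_C\le2\|w\|_C\le4H$. By monotonicity,
$$\sum_{a\le i\le a'}(f_a-f_i)(z_i)\le\sum_{a<i\le a'}w(z_i)\le2b(a'-a)+4+\frac{2bn}H+\frac1H\sum_{l\le a}(f_a-f_{a'})(z_l).$$
Sum over the intervals. The first three terms total $\lesssim\lambda(H+nb)$. For fixed $l$, monotonicity shows that the differences $(f_a-f_{a'})(z_l)$ over intervals with $a\ge l$ sum to at most $(f_l-f_n)(z_l)$. ∎

**Theorem 11 (Minimax Rates, Episodic Case).** For all $\sigma>D/p$ and $H,T\ge1$,
$$T^{\max\{\theta_1,\theta_2\}}\lesssim\mathcal R^{\rm arb}_{T,H}\lesssim H^{5/2}\lambda^2\,T^{\max\{\theta_1,\theta_2\}},\qquad T^{\theta_2}\lesssim\mathcal R^{\rm dif}_{T,H}\lesssim H^{5/2}\lambda^2\,T^{\theta_2}.$$
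If $H\ge2$, the first lower bound holds even when all episodes have the same initial state.

The theorem requires no lower bound on the transition densities and no smoothness in the next state $s'$.

**The algorithm.** Step $1$ uses the partition of Section 4. At steps $h\ge2$, the cubes of level $j_0$ stay active throughout. We keep a gated regression $(h,C,\tau,\ell)$ for every step, every cell of level $j_0,\dots,j_1$, every start time, and every precision. Episode $t$ proceeds as follows.

1. For each $h$ and $z$, let $C$ be the active step-$h$ cell containing $z$. Consider all regressions $(h,C,\tau,\ell)$ with $\tau\le t$, in each of their versions at the beginnings of episodes $\tau,\dots,t$. Take the minimum of $\hat f(z)+\beta2^{-\ell}$ over the versions that resolve $z$. Clip it to $[-(H-h+1),\,H-h+1]$, and call the result $Q_h^t(z)$.
2. Set $V_h^t(s)=\max_{a\in\mathcal A_T}Q_h^t(s,a)$. Run the corresponding greedy policy $\pi_t$, breaking ties in a fixed order.
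3. For each $h$, let $C$ be the active cell containing $z_h^t$. To every regression $(h,C,\tau,\ell)$ with $\tau\le t$, offer the pair
$$\big(z_h^t,\;y_h^t+V_{h+1}^\tau(s_{h+1}^t)\big).$$
4. Update the partition of step $1$.

The functions $V_h^t$ depend only on episodes before $t$. For $h\ge2$, they are pointwise nonincreasing in $t$, because the minimum is taken over a growing set.

*Proof of Theorem 11.* Write $f_h^t=r_h+P_hV_{h+1}^t$. For every $h\ge1$, this function is nonincreasing in $t$ and takes values in the clipping interval of step $h$.

**Approximation errors.** For a state cube $I$, define the deterministic number
$$b_h(I)=\max_J\Big\{e(r_h,I\times J)+H\int_{\mathcal S}e\big(P_h(s'\mid\cdot),I\times J\big)\,ds'\Big\},$$
omitting the integral when $h=H$. The triangle inequality for the seminorm $e(\cdot,I\times J)$ gives $e(f_h^t,I\times J)\le b_h(I)$ for all $t$ and $J$.

By (1), Lemma 2(a) and Minkowski's inequality, the numbers $b_h(I)$ at level $j$ have $\ell_p$ norm $\lesssim H2^{-j\nu}$. So Lemma 7 applies with $A\lesssim H$.

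Let $I_h^t$ be the active cube containing $s_h^t$, and let $n_{h,C}$ count the step-$h$ visits to $C$ while it is active. Use Lemma 7(b) for $h=1$. For $h\ge2$, use Lemma 7(a) and $P_{h-1}\lesssim1$. As in (4), we obtain for every $h$
$$\mathbb E\sum_tb_h(I_h^t)\lesssim H\lambda T\varepsilon,\qquad\sum_C\sqrt{n_{h,C}}\lesssim\sqrt\lambda\,T\varepsilon.\tag{6}$$

**Estimation errors.** The target $f_h^\tau$ is determined before episode $\tau$. The noise in an offered pair is the sum of the reward noise and a centered version of $V_{h+1}^\tau(s_{h+1}^t)\in[-H,H]$. It is therefore conditionally $(\eta+H)$-sub-Gaussian.

There are polynomially many regressions in $H$ and $T$. With $\beta\asymp H\sqrt\lambda$, Lemma 6(b) holds for all of them on an event $\mathcal E$ of probability at least $1-1/T$. On $\mathcal E$, every $z$ in an active cell $C=I\times J$ satisfies
$$Q_h^t(z)\ge\min_{\tau\le t}f_h^\tau(z)-c_1\sqrt\lambda\,b_h(I).\tag{7}$$
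If $\tau\le t$ and $(h,C,\tau,\ell)$ resolves $z$ at the beginning of episode $t$, then also
$$Q_h^t(z)\le f_h^\tau(z)+2\beta2^{-\ell}+c_1\sqrt\lambda\,b_h(I).\tag{8}$$
Clipping preserves both inequalities, since $f_h^\tau$ lies in the clipping interval.

**Approximate optimism.** By (1) and the embedding, rounding an action to $\mathcal A_T$ changes $Q_h^*$ by at most $c_3H/T$. Let $I(s')$ be the level-$j_0$ cube containing $s'$, and define
$$\zeta=\frac{c_3H}T+c_1\sqrt\lambda\,\max_{h<H}\,\sup_z\int P_h(s'\mid z)\,b_{h+1}(I(s'))\,ds',$$
where an empty maximum is zero. By Lemma 7(a), $\zeta\lesssim H\sqrt\lambda\,\varepsilon$.

We claim that on $\mathcal E$, for all $t$ and $h$,
$$f_h^t\ge Q_h^*-(H-h)\zeta,\tag{9}$$
and that every state $s$ in an active step-$h$ cube $I$ satisfies
$$V_h^t(s)\ge V_h^*(s)-(H-h)\zeta-\frac{c_3H}T-c_1\sqrt\lambda\,b_h(I).\tag{10}$$
We use backward induction on $h$, for all $t$ simultaneously. At $h=H$, (9) is an equality. At any step, (9) and (7) give (10) after maximizing over the grid. For $h\ge2$, the active cubes have level $j_0$, so integrating (10) against $P_{h-1}(\cdot\mid z)$ gives (9) at step $h-1$.

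**Bellman errors.** Work on $\mathcal E$. Fix $h$ and a cell $C=I\times J$, visited while active in episodes $t_1<\dots<t_n$, where $n=n_{h,C}\ge1$. Apply Lemma 10 to the points $z_h^{t_i}$ and the functions $f_h^{t_i}$, with $b=b_h(I)$.

For a visit in an interval beginning at index $a$, use (8) with $\tau=t_a$ and the largest resolving precision. The intervals may depend on the whole trajectory, because $\mathcal E$ covers every start time. By Lemma 6(c) on each interval and Cauchy–Schwarz over the $\lesssim H\lambda$ intervals, the terms $2\beta2^{-\ell}$ total
$$\lesssim\beta\sqrt{\lambda\cdot H\lambda\cdot n}\lesssim(H\lambda)^{3/2}\sqrt n.$$
Lemma 10 bounds the cost of replacing $f_h^\tau$ by the current $f_h^t$. Together these give
$$\sum_{i=1}^n(Q_h^{t_i}-f_h^{t_i})(z_h^{t_i})\le\frac1H\sum_{i=1}^n(f_h^{t_i}-f_h^{t_n})(z_h^{t_i})+c_4\Big((H\lambda)^{3/2}\sqrt n+\lambda n\,b_h(I)\Big).\tag{11}$$

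**Recursion over steps.** Define
$$\delta_h^t=(V_h^t-V_h^{\pi_t})(s_h^t),\qquad x_h^t=(f_h^t-Q_h^{\pi_t})(z_h^t)=P_h(V_{h+1}^t-V_{h+1}^{\pi_t})(z_h^t).$$
Because $\pi_t$ is greedy, $\delta_h^t=(Q_h^t-f_h^t)(z_h^t)+x_h^t$. Because $V_{h+1}^t$ and $\pi_t$ are fixed before episode $t$, we have $\mathbb Ex_h^t=\mathbb E\delta_{h+1}^t$.

By (9) and $Q_h^*\ge Q_h^{\pi_t}$, each summand on the right of (11) is at most $x_h^{t_i}+H\zeta$. Summing (11) over cells therefore gives, on $\mathcal E$,
$$\sum_t\delta_h^t-\Big(1+\frac1H\Big)\sum_tx_h^t\le T\zeta+c_4\Big((H\lambda)^{3/2}\sum_C\sqrt{n_{h,C}}+\lambda\sum_tb_h(I_h^t)\Big).$$
Outside $\mathcal E$, the left side is at most $6HT$. Let $S_h=\mathbb E\sum_t\delta_h^t$. Taking expectations and using (6),
$$S_h\le\Big(1+\frac1H\Big)S_{h+1}+c_5H^{3/2}\lambda^2T\varepsilon,\qquad S_{H+1}=0.$$
Since $(1+1/H)^H\le e$, it follows that $S_1\lesssim H^{5/2}\lambda^2T\varepsilon$.

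The regret equals $S_1+\mathbb E\sum_t(V_1^*-V_1^t)(s_1^t)$. By (10), (6) and $\mathbb P(\mathcal E^c)\le1/T$, the second term is
$$\lesssim HT\zeta+H+H\lambda^{3/2}T\varepsilon\lesssim H^2\lambda^{3/2}T\varepsilon.$$
The two choices of $\varepsilon$ give the two upper bounds.

**Lower bounds.** Make all transitions uniform. Place an instance from the proof of Theorem 3 at step $1$, and give the other steps zero rewards. Those steps reveal nothing about the instance, so the lower bounds of Theorem 3 carry over.

The instance for $T^{\theta_1}$ has a constant initial state. If $H\ge2$, the instance for $T^{\theta_2}$ can be placed at step $2$ instead, where states are uniform whatever the initial state. This proves the last assertion. ∎

## 6 Conclusion

We determined the minimax regret exponent for contextual bandits and episodic MDPs over Matérn and Besov classes, under both arbitrary and diffuse initial states. For Matérn kernels, a single state coordinate is enough to make the information gain rate polynomially suboptimal. The improvement comes from letting an estimate be wrong at some states, provided those states are rare. Proposition 9 shows that bounds based on validity at every encountered state lose this improvement.

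Several questions remain. We have not determined the optimal logarithmic factors or the optimal power of $H$. Our constants grow rapidly with the dimension, and the algorithms need to know the smoothness. Finally, the episodic proof uses the bounded transition densities implied by (1). We do not know whether the same exponents hold if one assumes only that the Bellman operator maps bounded functions into a Besov ball.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- R. Adams and J. Fournier (2003). *Sobolev Spaces*, 2nd edition. Academic Press.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- M. Birman and M. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*.
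- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, and S. Zhou (2020). Near optimal linear algebra in the online and sliding window models. *FOCS*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- H. Hu and D. Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- M. Kanagawa, P. Hennig, D. Sejdinovic, and B. Sriperumbudur (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
- A. Krause and C. S. Ong (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- M. Lee and T. Javidi (2025). Consequences of kernel regularity for bandit optimization. arXiv:2512.05957.
- Y. Liu, Y. Wang, and A. Singh (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
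- T. Lu, D. Pál, and M. Pál (2010). Contextual multi-armed bandits. *AISTATS*.
- C. Ma and J. Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- D. Maran, A. M. Metelli, M. Papini, and M. Restelli (2024). Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*.
- Y. Meyer (1992). *Wavelets and Operators*. Cambridge University Press.
- A. Rakhlin and K. Sridharan (2014). Online non-parametric regression. *COLT*.
- J. Scarlett, I. Bogunovic, and V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- S. Singh (2021). Continuum-armed bandits: A function space perspective. *AISTATS*.
- A. Slivkins (2014). Contextual bandits with similarity information. *JMLR*.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
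- S. Vakili (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*.
- S. Vakili, K. Khezeli, and V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- S. Vakili and J. Olkhovskaya (2023). Kernelized reinforcement learning with order optimal regret bounds. *NeurIPS*.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- D. Vial, A. Parulekar, S. Shakkottai, and R. Srikant (2022). Improved algorithms for misspecified linear Markov decision processes. *AISTATS*.
- Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan (2020). Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.
- Z. Zhang, Y. Zhou, and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
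- Y. Zhu and P. Mineiro (2022). Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*.
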